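# Credible Matching with Algorithms: A Separation Theorem and Applications to Foster Care

Claude

*Autonomous unpublished manuscript*

**Abstract**

An organization assigns agents to objects using the agents' strict rankings and an algorithm's numerical predictions of match welfare. We call a mechanism *credible* if the organization cannot raise total predicted welfare by distorting the predictions. With unrestricted rankings and predictions, and arbitrary capacities, we prove a separation theorem for every deterministic mechanism that is strategy-proof, is credible, and leaves no unanimous improvement. At each profile of rankings, some agents are placed without regard to the predictions. The others belong either to pools, which are assigned by maximum-weight matching whatever their members report, or to groups confined to two objects. When capacity is slack, these groups disappear, and we characterize the non-bossy mechanisms completely: they follow a group strategy-proof and efficient rule, and may delegate the remainder of the market to the algorithm. For random mechanisms, strategy-proofness and credibility allow an agent's ranking to interact with the predictions only through a choice between two objects. In a Gaussian model where agents rank by their own signals, no such mechanism beats the better of the two inputs to leading order, while an organization with commitment attains the full-information rate.

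*Journal of Economic Literature Classification:* C78, D47, D71

## 1 Introduction

Matching mechanisms usually take one input, the preferences of the participants. Many organizations now hold a second, a statistical prediction of how well each match would turn out. People know things that are missing from the data, and the data reveal patterns that people miss. The organization would therefore like both inputs to bear on the same decision.

Highsmith (2024) poses this problem for foster care. A caseworker ranks homes on behalf of each child, and a matchmaker uses an algorithm to predict whether each placement would last. He argues that both parties need a reason to be honest. If the matchmaker gains by distorting its predictions, caseworkers have little reason to trust them. He proves a dictatorship theorem for mechanisms that merge each child's two rankings into one and then apply a standard rule. The theorem assumes an independence condition and at least two more homes than children.

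This leaves the main design question open. Common uses of predictions, such as maximum-weight matching and welfare thresholds, do not merge rankings child by child. Homes are usually scarce, group homes have several beds, and mechanisms can be random. Can any mechanism keep both parties honest and still combine their judgments?

We consider all mechanisms that map rankings and numerical predictions to a matching, and we impose three requirements. No caseworker gains by misreporting. The matchmaker, which maximizes total predicted welfare, does not gain by misreporting. Finally, there is no reallocation that both parties regard as better for every child it moves.

Our main result, Theorem 1, shows that any deterministic mechanism with these properties separates the two inputs. At each profile of rankings, a child is in one of three positions:

1. Her home does not depend on the predictions.
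2. She is in a *pool*, a set of children and beds that the algorithm matches without further constraints. No change in the reports of its members affects the pool.
3. She is in a group whose members can only receive one of the same two homes.

The theorem holds for all market sizes and capacities. It assumes neither non-bossiness nor an independence condition.

The third position cannot occur if the market would still have enough beds after losing any two homes. In such markets, Theorem 2 characterizes the non-bossy mechanisms. They follow a group strategy-proof and efficient rule and, at specified points, delegate everything that remains to the algorithm. Caseworkers must go first and the algorithm last.

Lotteries add little. Under any strategy-proof and credible random mechanism, a child's ranking and the predictions interact only through a choice between two homes (Theorem 3). When rankings and predictions come from separate Gaussian signals, no such mechanism improves on the better party acting alone, to leading order. A matchmaker that can commit to its predictions does strictly better (Theorem 4).

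*Literature Contribution*—The closest work is Highsmith (2024), from which we take the problem and the concern for the matchmaker's incentives. His group robustness excludes only manipulations that harm no child. Our incentive requirements are stronger, so Theorem 1 does not formally contain his theorem. In return it covers all deterministic mechanisms and all capacities, and it identifies non-dictatorial possibilities.

Bansak et al. (2018) assign refugees by maximizing predicted outcomes. Acharya, Bansak, and Hainmueller (2022), Olberg and Seuken (2022), and Biró and Gudmundsson (2021) combine such objectives with preferences, taking the planner's scores as given. Arnaiz-Rodriguez et al. (2025) divide a matching task between an algorithm and a human. Peng, Garg, and Kleinberg (2024) prove a statistical impossibility for human-algorithm collaboration in binary classification. Our obstacle comes from incentives and remains when the signal distribution is known.

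Pápai (2000) and Pycia and Ünver (2017) characterize group strategy-proof and efficient house allocation, and Root and Ahn (2020) study general constraints. Each agent in those models cares only about her own assignment, whereas our matchmaker cares about all of them. With one child, Theorem 1 gives the two-voter case of Gibbard (1973) and Satterthwaite (1975) for efficient rules. Theorem 3 adapts ideas of Gibbard (1977, 1978) and Hylland (1980; see also Dutta, Peters, and Sen 2007) to a matchmaker that trades one child's placement against the others'. Our proofs use option sets, as in Barberà and Peleg (1990), and a theorem of Lehman (1964) on matroids. We know of no earlier structure theorem for matching with a strategic matchmaker of this kind.

*Paper Organization*—Section 2 sets out the model. Section 3 contains the structural results, Section 4 draws the welfare implications, and Section 5 concludes. Longer proofs are in the Appendix.

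## 2 Preliminaries

There are finite nonempty sets $C$ of children and $H$ of homes. Home $h$ has $q_h\ge 1$ beds, and $\sum_h q_h\ge |C|$. A *matching* is a map $\mu:C\to H$ that places at most $q_h$ children at each home $h$. An outside option, if there is one, is a home $\varnothing$ with $|C|$ beds. The model therefore includes shortages of real homes.

The market is *slack* if, for any two homes, the remaining homes have at least $|C|$ beds. With unit capacities this is Highsmith's condition $|H|\ge |C|+2$. We assume slackness only where stated.

Each child $c$, through her caseworker, reports a strict ranking $\succ_c$ of $H$. Every ranking is allowed, and $\succ$ denotes a profile. Pareto dominance always refers to these rankings.

The matchmaker reports an *evaluation* $v\in\mathbb R^{C\times H}$. The predicted welfare of $\mu$ is
$$v(\mu)=\sum_{c\in C}v(c,\mu(c)).$$
An evaluation is *generic* if distinct matchings have distinct values. A *mechanism* $\phi$ selects a matching $\phi(\succ,v)$ for every profile and every generic evaluation, so we impose nothing on tie-breaking. Mechanisms are deterministic until Section 3.4.

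### 2.1 Mechanism Desiderata

A mechanism is *strategy-proof* if $\phi(\succ,v)(c)\succsim_c\phi(\succ'_c,\succ_{-c},v)(c)$ for all $c$, $\succ$, $\succ'_c$, and $v$.

It is *credible* if $v(\phi(\succ,v))\ge v(\phi(\succ,v'))$ for all $\succ$, $v$, and $v'$.

A matching $\nu\neq\mu$ is a *unanimous improvement* on $\mu$ if every child with $\nu(c)\ne\mu(c)$ has both $\nu(c)\succ_c\mu(c)$ and $v(c,\nu(c))>v(c,\mu(c))$. A mechanism is *weakly unimprovable* if its matching never has a unanimous improvement.

A mechanism is *non-bossy* if a child whose change of report leaves her own home unchanged also leaves the whole matching unchanged.

### 2.2 Discussion: Credibility and Commitment

Weak unimprovability is a mild requirement. It follows from Pareto efficiency, from maximizing predicted welfare, and from Highsmith's unimprovability.

Credibility is the substantive requirement. We borrow the word from Akbarpour and Li (2020), although our matchmaker misreports only its own information. The requirement fits an agency that sees the rankings and controls a model that outsiders cannot audit. For example, suppose that one caseworker chooses between the two best-evaluated of three homes. The matchmaker can often obtain its favorite by listing it alongside the home that the caseworker likes least.

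It is enough to exclude very small distortions. The next result is a local-to-global principle in the spirit of Carroll (2012).

**Proposition 1.** *A mechanism is credible if the matchmaker can never gain by changing a single entry of its evaluation.*

*Proof.* Fix $\succ$. The generic evaluations form finitely many open convex cells, and within each cell the order of the matchings is constant. Two points of a cell that differ in one entry must give the same outcome, so the outcome is constant on each cell. Cells sharing a facet contain points that differ in one entry, so each weakly prefers its own outcome to the other's.

Perturb $v'$ and $v$ within their cells so that the segment $v_t$ from $v'$ to $v$ crosses one facet at a time. Whenever the outcome changes from $\mu$ to $\nu$, the affine function $v_t(\nu)-v_t(\mu)$ changes from negative to positive. Hence $v(\nu)>v(\mu)$ at every change. ∎

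## 3 Results

We first describe what a single child can influence. We then prove the separation theorem and turn to non-bossy and random mechanisms.

### 3.1 The Structure of Credible Mechanisms

The matchmaker's *menu* at $\succ$ is $M(\succ)=\{\phi(\succ,v):v\text{ generic}\}$. Credibility says that $\phi(\succ,v)$ maximizes $v$ over this menu.

**Lemma 1.** *A credible mechanism is weakly unimprovable if and only if each menu $M(\succ)$ contains every matching that Pareto dominates one of its members at $\succ$.*

*Proof.* If the menus have this property, a unanimous improvement would belong to the menu and have a higher value, which is impossible.

Conversely, let $\nu$ Pareto dominate $\mu\in M(\succ)$. Give value $0$ to the pairs $(c,\mu(c))$, value $1$ to the pairs $(c,\nu(c))$ with $\nu(c)\neq\mu(c)$, and value $-2|C|$ to all other pairs. Perturb these values slightly to make them generic. The outcome is at least as valuable as $\mu$, so it places each $c$ at $\mu(c)$ or $\nu(c)$. Unless the outcome is $\nu$, the matching $\nu$ is a unanimous improvement on it. ∎

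The *placement function* of $c$ at $\succ$ is $X_c(v)=\phi(\succ,v)(c)$. Its values are her *options*. She is *fixed* if she has one option, *narrow* if she has two, and *wide* if she has at least three.

**Lemma 2.** *Let $\phi$ be strategy-proof and credible. A wide child's placement function is unchanged by any change in her own report. A narrow child's placement function is unchanged by any change in her own report that preserves the order of her two options.*

*Proof.* The new report can be reached through swaps of adjacent homes, none of which exchanges a narrow child's two options. It therefore suffices to consider one swap of $a$ and $b$ when $c$ has an option $d\notin\{a,b\}$. By strategy-proofness, at every $v$ she receives $d$ under one report exactly when she receives it under the other.

Let $w(v)$ and $w'(v)$ be the maximum of $v$ over the two menus. These functions are continuous and piecewise linear. At a generic $v$, their derivatives in $v(c,h)$ indicate whether $c$ is placed at $h$. Thus $F=w'-w$ does not depend on $v(c,d)$. When $v(c,d)$ is large enough, both maxima place $c$ at $d$, so neither depends on the other entries of row $c$. It follows that $F$ does not depend on row $c$ at all, and the two placement functions agree. ∎

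**Corollary 1.** *Let $\phi$ be strategy-proof, credible, and weakly unimprovable.*

*(i) In a slack market, no child is ever narrow.*

*(ii) If there is an outside option and no child is ever placed below it in her ranking, then every child is fixed or has options of the form $\{h,\varnothing\}$.*

*Proof.* For (i), let a narrow child move her options to the bottom of her ranking, keeping their order. Her options do not change. In any matching some other home has a free bed, so Lemma 1 gives her a third option.

For (ii), any other child could move $\varnothing$ to the top without changing her options. She would then sometimes be placed below it. ∎

### 3.2 The Separation Theorem

Lemma 2 concerns one child's own placement. Her report may still change everyone else's options, so the lemma does not describe the menu. The following theorem does.

A *pool* $(Z,s)$ consists of a nonempty set of children $Z$ and a number of beds $s_h\le |Z|$ at each home, with $s_h>0$ for at least three homes. Its *assignments* are all the maps from $Z$ to $H$ that use at most $s_h$ beds at each $h$.

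**Theorem 1.** *Let $\phi$ be strategy-proof, credible, and weakly unimprovable. At every profile, the children who are not fixed can be partitioned into groups so that the menu is a product: the matchmaker chooses the assignment of each group independently. Each group $Z$ is of one of two kinds.*

*(i) It forms a pool $(Z,s)$. The mechanism selects the assignment of highest predicted welfare among all assignments of the pool. The same pool, and hence the same assignment, results from every joint change in the reports of $Z$.*

*(ii) All its members have the same two options. Each member's placement depends on her own report only through her order of these two homes.*

*In a slack market, every group is a pool.*

*Proof.* See the Appendix. ∎

The proof studies the minimal combinations of placements that the matchmaker cannot obtain. For wide children, each such combination concerns a single home, and the combinations at each home are the circuits of a matroid. A wide child's report cannot change the circuits that contain her. By Lehman's theorem, it therefore cannot change her component of the matroid. This limited invariance replaces non-bossiness and forces the children in a group to be interchangeable.

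The theorem excludes every intermediate form of algorithmic control over three or more homes. Within a pool, the matchmaker cannot be confined to the homes that a child ranks highly. It cannot even be barred from placing one particular child at one of the pool's homes. The next two examples show that both kinds of group occur and that there can be several pools.

**Example 1.** *A two-home group.*

There are $n\geq 2$ children and $n$ homes with one bed each. The first $n-2$ children choose in order. The last two children and the matchmaker then decide between the two remaining assignments by majority vote. This mechanism has all three properties. When the last two children want the same remaining home, they form a two-home group.

**Example 2.** *Two pools.*

Two counties each have three children and three homes with one bed. Each child is endowed with a distinct home in her county. Call a county *content* if all its children rank its homes above those of the other county. Run Top Trading Cycles (TTC). Whenever a county is content, TTC keeps every child in her own county. In that case, replace the *other* county's assignment by its maximum-weight assignment.

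A child's report never affects whether her own assignment is replaced, so the mechanism is strategy-proof. For given rankings it maximizes $v$ over a fixed set, so it is credible. If some county is content, a Pareto improvement must keep every child in her county, and it cannot alter a county that retains its TTC assignment. Lemma 1 then gives weak unimprovability. When both counties are content, there are two pools.

A mechanism is *anonymous* if relabeling the children, together with their rankings and rows of $v$, relabels the matching in the same way. Since predictions can break ties between children, one might hope to combine anonymity with some role for caseworkers.

**Corollary 2.** *Suppose that $|H|\ge3$ and some home has fewer than $|C|$ beds. The only anonymous, strategy-proof, credible, and weakly unimprovable mechanism ignores the rankings and maximizes predicted welfare over all matchings.*

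*Proof.* That mechanism has all four properties. Given any mechanism with these properties, let all children report one ranking, headed by a home $h$ with $q_h<|C|$. The menu is symmetric, so the children share an option set $O$. Homes outside $O$ are empty, so by Lemma 1 the set $O$ is an initial segment of the ranking. Not everyone fits at $h$, so $|O|\ge2$.

If $|O|=2$, let one child move these two homes to the bottom, keeping their order. Her options do not change. In any matching of the new menu, a third home is either empty or holds a child who would gain by trading with her. Lemma 1 gives her a third option, a contradiction.

Thus all children are wide. They cannot all be in separate pools, since they cannot all be placed at $h$. By symmetry they form a single pool. By Theorem 1 the menu is then the same at every profile, and by Lemma 1 it contains every matching. ∎

### 3.3 A Characterization of Non-Bossy Mechanisms

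Let $\psi$ be a rule that uses only the rankings. A partial matching $\pi$ is *decided* by $\psi$ if whether $\psi(\succ)$ extends $\pi$ depends only on the reports of the children that $\pi$ places. For example, the choices of the first $k$ children are decided by Serial Dictatorship.

> **Algorithm 1. Delegation Mechanism**
>
> Fix a group strategy-proof and Pareto efficient rule $\psi$. Fix a family $\Pi$ of partial matchings decided by $\psi$, such that no matching extends two of them. Each must leave at least one child unplaced and at least three homes with a free bed.
>
> **Round 1:** Compute $\psi(\succ)$. If it extends no member of $\Pi$, return it.
>
> **Round 2:** If it extends $\pi\in\Pi$, return the extension of $\pi$ with the highest predicted welfare.

**Theorem 2.** *A mechanism is a delegation mechanism if and only if it is strategy-proof, non-bossy, credible, and weakly unimprovable, and no child is ever narrow. In a slack market, the last condition is redundant.*

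*Proof.* See the Appendix. ∎

With unit capacities and no outside option, the group strategy-proof and Pareto efficient rules are exactly the trading cycles mechanisms of Pycia and Ünver (2017). In those markets, when $|H|\ge|C|+2$, the whole class is therefore trading cycles with a rule for when to stop.

An empty family $\Pi$ gives all authority to the caseworkers. The family containing only the empty partial matching gives it all to the algorithm. Between these extremes, an agency may let some caseworkers choose and then optimize over the rest, and the stopping point may depend on their choices. It may not let the algorithm select among three or more homes for some children and then offer the leftovers to caseworkers.

### 3.4 Random Mechanisms

A *random mechanism* selects a lottery over matchings. Write $x_{ch}(\succ,v)$ for the probability that $c$ is placed at $h$. Strategy-proofness now means that truthful reporting first-order stochastically dominates every misreport. Credibility refers to expected predicted welfare. Weak unimprovability applies to every matching in the support.

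**Theorem 3.** *Let a random mechanism be strategy-proof and credible. Fix a child $c$ and the other children's reports. There are nonnegative functions $R_h$, $A_h$, and $f_{hb}=f_{bh}$ such that, for every $\succ_c$ and almost every $v$,*
$$x_{ch}(\succ,v)=R_h(\succ_c)+A_h(v)+\sum_{b:\,h\succ_c b}f_{hb}(v).$$
*The total $\rho=\sum_hR_h(\succ_c)$ does not depend on $\succ_c$. If the market is slack and the mechanism is weakly unimprovable, every $f_{hb}$ vanishes almost everywhere.*

*Proof.* See the Appendix. ∎

The formula describes the child's lottery as follows. With probability $\rho$, her home is drawn without reference to the evaluation. Otherwise the evaluation nominates one home, with weights $A_h$, or two homes, with weights $f_{hb}$, and she receives the nominee she prefers. In the last case of the theorem, each child faces a fixed lottery between a rule that ignores the algorithm and a rule that ignores her caseworker.

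## 4 Welfare Implications

We now measure the cost of separation when both parties estimate the same welfare. There are $n$ children and $n$ homes with one bed each. The true match welfares $\omega(c,h)$ are independent standard normal variables. The caseworker and the algorithm each observe them with independent normal errors, of precision $\alpha>0$ and $\beta>0$ respectively.

Each caseworker ranks homes by her own posterior mean $u(c,h)$. The matchmaker reports the algorithm's posterior mean $v(c,h)$. Let
$$\theta_p=\sqrt{p/(1+p)}.$$
Then $u(c,h)$ and $v(c,h)$ have standard deviations $\theta_\alpha$ and $\theta_\beta$. The posterior mean given both signals has the larger standard deviation $\theta_{\alpha+\beta}$.

**Theorem 4.** *In this model, expected true welfare per child satisfies the following.*

*(i) Under every strategy-proof and credible mechanism, random or not, it is at most $\max\{\theta_\alpha,\theta_\beta\}\sqrt{2\ln n}+1$.*

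*(ii) Serial Dictatorship attains $(\theta_\alpha-o(1))\sqrt{2\ln n}$, and maximum-weight matching attains $(\theta_\beta-o(1))\sqrt{2\ln n}$.*

*(iii) Without credibility, a strategy-proof mechanism attains $(\theta_{\alpha+\beta}-o(1))\sqrt{2\ln n}$. No use of the two signals exceeds $\theta_{\alpha+\beta}\sqrt{2\ln n}$.*

*Proof.* See the Appendix. ∎

To leading order, the best credible design discards one of the two inputs. When the signals are equally precise and noisy, commitment raises the gain over random assignment by a factor approaching $\sqrt2$. The mechanism in (iii) uses shortlists, a device studied by de Clippel, Eliaz, and Knight (2014).

The theorem concerns what the mechanism itself can combine. It does not apply if caseworkers see the predictions and incorporate them before ranking.

## 5 Conclusion

We asked whether a matching mechanism can combine human and algorithmic judgment while keeping both parties honest. For deterministic mechanisms that leave no unanimous improvement, a child's ranking and the predictions can jointly determine her placement only in a choice between two homes. Otherwise the mechanism divides the children between the two inputs. An agency that wants more must change the environment, for instance by auditing its predictions or by sharing them with caseworkers in advance.

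Our results rely on exact dominant-strategy incentives and unrestricted reports. Approximate or Bayesian credibility may permit more. Theorem 1 also does not say how a bossy mechanism selects its pools. That question contains the problem of describing all strategy-proof and efficient rules with a single ranking per child.

## References

Acharya, A., K. Bansak, and J. Hainmueller (2022). Combining outcome-based and preference-based matching: A constrained priority mechanism. *Political Analysis* 30, 89–112.

Akbarpour, M., and S. Li (2020). Credible auctions: A trilemma. *Econometrica* 88, 425–467.

Arnaiz-Rodriguez, A., et al. (2025). Towards human-AI complementarity in matching tasks. arXiv:2508.13285.

Bansak, K., et al. (2018). Improving refugee integration through data-driven algorithmic assignment. *Science* 359, 325–329.

Barberà, S., and B. Peleg (1990). Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare* 7, 31–38.

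Biró, P., and J. Gudmundsson (2021). Complexity of finding Pareto-efficient allocations of highest welfare. *European Journal of Operational Research* 291, 614–628.

Carroll, G. (2012). When are local incentive constraints sufficient? *Econometrica* 80, 661–686.

de Clippel, G., K. Eliaz, and B. Knight (2014). On the selection of arbitrators. *American Economic Review* 104, 3434–3458.

Dutta, B., H. Peters, and A. Sen (2007). Strategy-proof cardinal decision schemes. *Social Choice and Welfare* 28, 163–179.

Gelfand, I., M. Goresky, R. MacPherson, and V. Serganova (1987). Combinatorial geometries, convex polyhedra, and Schubert cells. *Advances in Mathematics* 63, 301–316.

Gibbard, A. (1973). Manipulation of voting schemes: A general result. *Econometrica* 41, 587–601.

Gibbard, A. (1977). Manipulation of schemes that mix voting with chance. *Econometrica* 45, 665–681.

Gibbard, A. (1978). Straightforwardness of game forms with lotteries as outcomes. *Econometrica* 46, 595–614.

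Highsmith II, T. (2024). Matching design with algorithms and applications to foster care. Preliminary draft, arXiv:2411.12860.

Hylland, A. (1980). Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Mimeo, University of Oslo.

Lehman, A. (1964). A solution of the Shannon switching game. *Journal of the Society for Industrial and Applied Mathematics* 12, 687–725.

Olberg, N., and S. Seuken (2022). Enabling trade-offs in machine learning-based matching for refugee resettlement. arXiv:2203.16176.

Oxley, J. (2011). *Matroid Theory*, 2nd ed. Oxford University Press.

Pápai, S. (2000). Strategyproof assignment by hierarchical exchange. *Econometrica* 68, 1403–1433.

Peng, K., N. Garg, and J. Kleinberg (2024). A no free lunch theorem for human-AI collaboration. arXiv:2411.15230.

Pycia, M., and M. U. Ünver (2017). Incentive compatible allocation and exchange of discrete resources. *Theoretical Economics* 12, 287–329.

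Root, J., and D. Ahn (2020). Incentives and efficiency in constrained allocation mechanisms. arXiv:2006.06776.

Satterthwaite, M. (1975). Strategy-proofness and Arrow's conditions. *Journal of Economic Theory* 10, 187–217.

Takamiya, K. (2001). Coalition strategy-proofness and monotonicity in Shapley–Scarf housing markets. *Mathematical Social Sciences* 41, 201–213.

## A Proofs

### Theorem 1 (separation)

*Proof.* We prove seven claims, each of which holds at every profile. We identify a matching with its 0–1 incidence matrix.

An *exchange* is a difference $\delta=\nu-\mu$ of two distinct matchings. It *moves* the children whose homes differ. The non-generic evaluations form the finitely many hyperplanes $v\cdot\delta=0$. Two exchanges give the same hyperplane only if they are equal up to sign.

A *tie* is a point $\bar v$ on exactly one of these hyperplanes, and it moves the children that its exchange $\delta$ moves. Any two maximizers of $\bar v$ in a menu differ by $\pm\delta$, so there are at most two. The tie is *active* if there are two. We use two facts about ties.

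**(F1)** A tie that moves $c$ is active exactly when $X_c$ is nonconstant in every neighborhood of it. Hence an active tie stays active when a child that it moves changes her report without changing her placement function.

**(F2)** Let $v$ and $v'$ be generic. After a small translation, which preserves the order of the matchings at both ends, the segment from $v$ to $v'$ meets the hyperplanes only at ties. Along it, the outcome changes only at active ties. Each change from $\mu$ to $\nu$ has $v(\nu)<v(\mu)$ and $v'(\nu)>v'(\mu)$.

**Claim 1:** *If an active tie moves a narrow child $c$ with options $\{a,b\}$, then every child that it moves has options $\{a,b\}$.*

First suppose that the exchange moves someone into or out of a third home $d$. Raise $\bar v(c,d)$ until every matching with $c$ at $d$ is worth more than every matching without. Since $d$ is not an option for $c$, we still have an active tie with the same exchange.

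One at a time, let each moved child put the two homes between which she moves at the bottom of her ranking, keeping their order. By Lemma 2 and (F1), the tie stays active. Let $\mu$ and $\nu$ be its maximizers at the final profile, with $\mu(c)=a$ and $\nu(c)=b$. We find a Pareto improvement on one of them that places $c$ at $d$.

If $d$ has a free bed in $\mu$ or $\nu$, move $c$ there. Otherwise, in passing from $\mu$ to $\nu$, some child $c'$ enters $d$ and some child $c''$ leaves it. There are three cases.

- If $\nu(c'')\ne a$, swap $c$ and $c''$ in $\mu$.
- If $\mu(c')\ne b$, swap $c$ and $c'$ in $\nu$.
- Otherwise $c$ moves from $a$ to $b$, $c'$ from $b$ to $d$, and $c''$ from $d$ to $a$. Starting from $\mu$, send $c$ to $d$, $c'$ to $a$, and $c''$ to $b$.

In each case, every reassigned child leaves her bottom two homes. By Lemma 1 the new matching is in the menu. It is worth more than the maximizers, a contradiction.

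So every active tie that moves $c$ involves only the homes $a$ and $b$. By (F2), $X_c$ does not depend on entries outside these two columns.

Now let the original tie move another child $c'$. Slightly raising and lowering $\bar v(c',a)$ gives two generic evaluations at which $X_c$ differs. Suppose that $c'$ has an option $d\notin\{a,b\}$, and raise the entry $(c',d)$ in both evaluations by the same large amount. This does not change $X_c$. But both outcomes are now the best menu matching with $c'$ at $d$, so they coincide, a contradiction. This proves Claim 1.

Consider an active tie $\bar v$ with maximizers $\mu$ and $\nu$, and let $D$ be the set of children it moves. An assignment of $D$ *fits* if, at each home, it uses no more beds than the larger of the numbers that $D$ uses under $\mu$ and under $\nu$.

**Claim 2:** *Suppose that $D$ contains a wide child. Then (a) no assignment of $D$ that fits is worth more under $\bar v$ than the assignment of $D$ in $\mu$, and (b) at most one child enters and at most one child leaves each home.*

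By Claim 1, all of $D$ is wide. If one member changes her report, she remains wide and the tie remains active, so all of $D$ is again wide. The tie is therefore active after any joint change in the reports of $D$.

Given an assignment $\lambda$ that fits, let each $c\in D$ rank $\lambda(c)$ first. The two maximizers at this profile agree with $\mu$ and $\nu$ on $D$, and with each other outside $D$. Replacing their assignment of $D$ by $\lambda$ thus respects all capacities. By Lemma 1 the resulting matching is in the menu. This proves (a).

For (b), draw an arc from $\mu(c)$ to $\nu(c)$ for each $c\in D$. This graph contains either a simple directed cycle, or a simple directed path from a home that no arc enters to a home that no arc leaves. Let $\delta_1$ be the part of $\delta=\nu-\mu$ along this cycle or path. The assignments of $D$ in $\mu+\delta_1$ and $\nu-\delta_1$ both fit. In particular, $\delta_1$ is an exchange. If $\delta_1\ne\delta$, then $\bar v\cdot\delta_1\ne0$, and one of these two assignments contradicts (a). Hence $\delta$ is a single simple cycle or path, which proves Claim 2.

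A partial assignment of children to homes is *available* if some matching in the menu extends it. An *obstruction* is a minimal unavailable partial assignment. Thus a partial or complete assignment is available exactly when it contains no obstruction.

**Claim 3:** *The obstructions that involve $c$ are determined by $X_c$.*

Let $\tau$ be a partial assignment of children other than $c$. Say that $\tau$ *blocks* $(c,h)$ if, among the menu matchings that share the most pairs with $\tau$, none contains $(c,h)$. This can be read from $X_c$. Give value $2$ to the pairs of $\tau$, value $1$ to $(c,h)$, and value $0$ to the rest, and perturb slightly. Then $\tau$ blocks $(c,h)$ exactly when $c$ is not placed at $h$.

If $\tau$ blocks $(c,h)$ and the menu matching $\mu$ shares the most pairs with $\tau$, then $\tau\cap\mu$ also blocks $(c,h)$. So minimal blocking sets are available. An available $\tau$ blocks $(c,h)$ exactly when $\tau\cup\{(c,h)\}$ is unavailable. The obstructions containing $(c,h)$ are therefore the sets $\tau\cup\{(c,h)\}$ with $\tau$ a minimal blocking set. This proves Claim 3.

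**Claim 4:** *Any two children in an obstruction are moved by a common active tie. An obstruction that involves a wide child involves only wide children and only one home.*

Let an obstruction contain $(c,h)$ and $(c',h')$. Let $v^0$ equal $1$ on these two pairs, $2$ on its other pairs, and $0$ elsewhere. The menu maximizers of $v^0$ contain the whole obstruction except for exactly one of the two pairs. Both types occur, by minimality.

Apply (F2) to small perturbations of $v^0$ that favor each type. We obtain an active tie, as close to $v^0$ as we wish, with one maximizer of each type. It moves $c$ and $c'$, and no other child of the obstruction. If $c$ is wide, so is $c'$, by Claim 1.

If also $h\ne h'$, some assignment of the moved children fits and contains both pairs. Its value is close to $2$, while the maximizers give these children a value close to $1$. This contradicts Claim 2(a) and proves Claim 4.

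Call a set of wide children *independent at $h$* if placing all of them at $h$ is available. By Claim 4, the minimal dependent sets at the various homes are exactly the obstructions involving wide children.

**Claim 5:** *The independent sets at $h$ form a matroid.*

The argument follows the polyhedral description of matroids in Gelfand et al. (1987). Subsets of independent sets are independent. Let $I$ and $J$ be independent with $|I|<|J|$, and suppose that no member of $J\setminus I$ can be added to $I$.

Choose $\epsilon>0$ with $\epsilon|I|<1$. Let $v^0(c,h)$ equal $1+\epsilon$ on $I$ and $1$ on $J\setminus I$, with all other entries $0$. Start from an evaluation whose outcome places $I$ at $h$, and move to a generic evaluation very close to $v^0$. By (F2), the $v^0$-value of the outcome never falls. It starts at $(1+\epsilon)|I|$ and ends at no less than $|J|$, so it must rise.

Consider the first change in the set of members of $I\cup J$ placed at $h$. By our supposition, a member of $I$ leaves. By Claim 2(b), at most one child enters. The value therefore falls by at least $\epsilon$, a contradiction. This proves Claim 5.

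Recall that the minimal dependent sets of a matroid are its *circuits*. Two distinct elements are in the same *component* if some circuit contains both. A set is independent exactly when its intersection with every component is independent. Lehman's theorem states that *a connected matroid is uniquely determined by the circuits containing any one of its elements* (Lehman 1964; Oxley 2011, Section 4.3). Together with Lemma 2 and Claims 3 and 5, it gives a third fact.

**(F3)** When a wide child changes her report, her component at each home keeps the same members and the same independent sets.

**Claim 6:** *Every component is uniform: whether a subset is independent depends only on its size.*

Let $I$ be an independent subset of a component at $h$. Take $c'\in I$ and another member $c\notin I$ of the component. Let $c$ rank $h$ first, and then let $c'$ rank $h$ last. By (F3), the component does not change.

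Take a matching in the new menu that places $I$ at $h$. Either $c$ is already at $h$, or swapping $c$ and $c'$ is a Pareto improvement. In both cases $(I\setminus\{c'\})\cup\{c\}$ is independent. Repeating such replacements proves Claim 6.

**Claim 7:** *If wide children $c$ and $c'$ belong to a common obstruction, then interchanging their names preserves the family of obstructions.*

Let the common obstruction be at home $g$, and let $B$ be their component there. It is uniform of some rank $k$ with $1\le k<|B|$. By symmetry between $c$ and $c'$, it suffices to show the following: if $S\cup\{c\}$ is a circuit at $h$ with $c,c'\notin S$, then $S\cup\{c'\}$ is dependent at $h$. For $h=g$, this follows from Claim 6. Suppose that $h\ne g$ and that $S\cup\{c'\}$ is independent at $h$.

*Case 1: $|B\setminus S|>k$.* Choose $T\subseteq B\setminus(S\cup\{c,c'\})$ with $|T|=k-1$. Let $v^0$ equal $10$ on the pairs that place $S$ at $h$ and $T$ at $g$. Set
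$$v^0(c,g)=v^0(c,h)=v^0(c',h)=1,\qquad v^0(c',g)=2,$$
and set all other entries to $0$. The menu maximizers place $S$ at $h$ and $T$ at $g$. This excludes placing $c$ at $h$, and it excludes placing both $c$ and $c'$ at $g$.

There are thus two types of maximizer. The first places $c$ at $g$ and $c'$ at $h$. The second places $c'$ at $g$ and $c$ at neither home. Both types occur, since the required partial assignments contain no obstruction. As in Claim 4, there is an active tie near $v^0$ between the two types. Swapping $c$ and $c'$ in its first maximizer gives an assignment that fits, and it raises their joint value from about $2$ to about $3$. This contradicts Claim 2(a).

Case 1 always applies when $S$ is empty. It therefore shows that, at every profile, wide children in a common obstruction have the same options.

*Case 2: $|B\setminus S|\le k$.* Now $S$ is nonempty, so $h$ is an option for $c$. By Claim 6, $c'$ lies outside the component of $c$ at $h$. Let $c$ rank $h$ first. By (F3), her components at $g$ and $h$ do not change. At the new profile, $c'$ still shares an obstruction with $c$, so $h$ is an option for $c'$. Since $c'$ is outside the component that contains $S$, the set $S\cup\{c'\}$ is still independent at $h$.

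Take a matching in the new menu that places $S\cup\{c'\}$ at $h$, and move $c'$ to $g$. An obstruction in the result would consist of $k+1$ members of $B$ at $g$. This is impossible, because $S$ is at $h$ and $|B\setminus S|\le k$. So the result is in the menu, and it has a free bed at $h$. Moving $c$ into that bed is a Pareto improvement. By Lemma 1, $S\cup\{c\}$ is then independent at $h$, a contradiction. This proves Claim 7.

We can now finish the proof. Join two children who are not fixed if they share an obstruction, and let the groups be the connected classes. By Claim 4, a fixed child shares no obstruction with anyone. No obstruction meets two groups, so the menu is a product.

By Claims 1 and 4, a group that contains a narrow child consists of children with the same two options. Lemma 2 then gives (ii).

In any other group $Z$, all children are wide. The transpositions in Claim 7 generate every permutation of $Z$. Hence, at each home $h$, there is a number $s_h\le|Z|$ such that a subset of $Z$ is independent exactly when it has at most $s_h$ members. The available assignments of $Z$ are thus those of the pool $(Z,s)$, and credibility selects the best of them.

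Finally, the obstructions involving one member $c$ determine her pool. The other members are the children who share an obstruction with her. The number $s_h$ is one less than the size of her obstructions at $h$, or $|Z|$ if she has none there. By Lemma 2 and Claim 3, a change in her report leaves the pool unchanged. Changing the members' reports one at a time gives (i). The statement about slack markets is Corollary 1(i). ∎

### Theorem 2 (non-bossy mechanisms)

*Proof.* A change of profile *raises* $\mu$ if each child's set of homes ranked below $\mu(c)$ weakly expands. A rule is *monotonic* if raising its outcome leaves that outcome unchanged.

With unrestricted strict rankings, group strategy-proofness, monotonicity, and the conjunction of strategy-proofness and non-bossiness are equivalent (Pápai 2000; Takamiya 2001; for general constraints, Root and Ahn 2020). Write $E(\pi)$ for the set of matchings that extend $\pi$.

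Suppose first that $\phi$ is a delegation mechanism. Its menu is $\{\psi(\succ)\}$ or $E(\pi)$. So it is credible, and no child is narrow.

Fix $c$ and the other reports. If some report of hers leads to a $\pi\in\Pi$ that leaves her unplaced, then all her reports do, and she has no effect on the outcome. Otherwise she always receives her home under $\psi$. A change of report that preserves this home preserves $\psi(\succ)$, and hence the outcome. Thus $\phi$ is strategy-proof and non-bossy.

For weak unimprovability we apply Lemma 1. A singleton menu is Pareto efficient. Suppose that the menu is $E(\pi)$ and that $\nu\notin E(\pi)$ Pareto dominates one of its members. Let each child left unplaced by $\pi$ rank her home under $\nu$ first. The outcome of $\psi$ still extends $\pi$, and $\nu$ Pareto dominates it, a contradiction.

Conversely, suppose that $\phi$ has the stated properties.

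**Claim 1:** *$M(\succ)=E(\pi)$, where $\pi$ is the assignment of the fixed children.*

The other children are wide. By Lemma 2 and non-bossiness, they can change their reports one at a time without changing the menu. Given $\nu\in E(\pi)$, let each of them rank her home under $\nu$ first. Then $\nu$ is in the menu, by Lemma 1.

Order the children. Let $v^{\succ}$ be an evaluation that compares matchings lexicographically, by the first child's ranking, then the second child's, and so on. Define $\psi(\succ)=\phi(\succ,v^{\succ})$.

**Claim 2:** *$\psi$ is Pareto efficient and group strategy-proof.*

A Pareto improvement on $\psi(\succ)$ would be in the menu and be lexicographically better. So $\psi$ is efficient.

Let the change from $\succ$ to $\succ'$ raise $\mu=\psi(\succ)$. Since $\phi(\cdot,v^{\succ})$ is monotonic, $\mu$ maximizes $v^{\succ}$ over $M(\succ')$. For any other $\nu\in M(\succ')$, the first child whose homes differ thus prefers $\mu$ under $\succ$, and hence also under $\succ'$. Therefore $\psi(\succ')=\mu$, and $\psi$ is monotonic.

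Let $\Pi$ consist of the partial matchings from Claim 1 at profiles whose menu is not a singleton. Each leaves some child unplaced and at least three homes with a free bed.

**Claim 3:** *If $\pi\in\Pi$ and $\mu=\psi(\succ')$ extends $\pi$, then $M(\succ')=E(\pi)$.*

Start at a profile with menu $E(\pi)$. Let the children unplaced by $\pi$ switch to their reports in $\succ'$. Then let every other child rank $\pi(c)$ first. By the proof of Claim 1 and monotonicity, the menu is still $E(\pi)$.

Now switch the children placed by $\pi$ to their reports in $\succ'$, one at a time. Each intermediate profile raises $\mu$ relative to $\succ'$, so its menu contains $\mu$. The child who switches is fixed beforehand. By Lemma 2 she is not wide afterward, and by assumption she is not narrow. She therefore remains fixed at $\mu(c)=\pi(c)$. By non-bossiness the menu does not change. This proves Claim 3.

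By Claim 3 and the proof of Claim 1, the children unplaced by $\pi$ cannot affect whether $\psi$ extends $\pi$. So every $\pi\in\Pi$ is decided by $\psi$. Every matching is the outcome of $\psi$ when all children rank it first. Claim 3 then shows that no matching extends two members of $\Pi$. If $\psi(\succ)$ extends no member, the menu is $\{\psi(\succ)\}$. Hence $\phi$ is the delegation mechanism given by $\psi$ and $\Pi$.

The statement about slack markets follows from Corollary 1(i). ∎

### Theorem 3 (random mechanisms)

*Proof.* For each report $\succ_c$, let $w_{\succ_c}(v)=\sup_{v'}v\cdot x(\succ,v')$. This function is convex and Lipschitz. By credibility, $x(\succ,v)$ is a subgradient, so it equals the gradient almost everywhere. Identities involving probabilities below are understood almost everywhere.

By strategy-proofness, swapping two adjacent homes in $\succ_c$ changes only her probabilities of those two homes, in favor of the one that rises (Gibbard 1977). Thus $x_{ca}$ depends on $\succ_c$ only through the set $L$ of homes ranked below $a$. Denote it by $P_a(L)$, suppressing $v$. For distinct $a,b\notin L$,
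$$\gamma_{ab}(L):=P_a(L\cup\{b\})-P_a(L)=P_b(L\cup\{a\})-P_b(L)\ge0 .$$

Consider the difference between the functions $w$ for the two reports in this swap. In row $c$, its derivatives are $\gamma_{ab}(L)$ at $a$, $-\gamma_{ab}(L)$ at $b$, and $0$ elsewhere. Since it is Lipschitz, it depends on row $c$ only through $v(c,a)-v(c,b)$. The same is then true of $\gamma_{ab}(L)$.

For $d\notin L\cup\{a,b\}$, expanding in terms of $P_a$ gives
$$\Delta:=\gamma_{ab}(L\cup\{d\})-\gamma_{ab}(L)=\gamma_{ad}(L\cup\{b\})-\gamma_{ad}(L).$$
The first expression is invariant under translations of row $c$ that preserve $v(c,a)-v(c,b)$. The second is invariant under those that preserve $v(c,a)-v(c,d)$. Together these translations span the row, so $\Delta$ depends only on the other rows $v_{-c}$.

Moreover, $\Delta$ is the derivative in $v(c,a)$ of a Lipschitz function $G$, a signed sum of four of the functions $w$. Let $e$ be the unit vector at $(c,a)$. For almost every $v$ and all $t$,
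$$G(v+te)-G(v)=t\,\Delta(v_{-c}).$$
The left side is Lipschitz in $v$, uniformly in $t$. Comparing two values of $v$ and letting $t\to\infty$ shows that $\Delta$ is constant.

So the functions $\gamma_{ab}(L)$ for different $L$ differ by constants. Let $r_{ab}(L)\ge0$ be the essential infimum of $\gamma_{ab}(L)$. Then $f_{ab}=\gamma_{ab}(L)-r_{ab}(L)$ is nonnegative, symmetric in $a$ and $b$, and independent of $L$.

Let $A_h(v)$ be the probability of $h$ when $c$ ranks it last. Raise $h$ from last place to its position in $\succ_c$, one swap at a time. This gives the stated formula, where $R_h(\succ_c)$ is the sum of the constants $r$ along the way. Summing over $h$ gives
$$1=\sum_hR_h(\succ_c)+\sum_hA_h(v)+\sum_{\{a,b\}}f_{ab}(v).$$
Only the first term involves $\succ_c$, so it is constant.

For the last statement, let $c$ rank $a$ and $b$ last, with $a$ above $b$. Suppose that they are also the two lowest entries in her row. In a slack market, any matching that places her at $a$ leaves a free bed at a third home, and moving her there is a unanimous improvement. Hence $x_{ca}=0$, and $f_{ab}=0$ on this region. Since $f_{ab}$ depends on row $c$ only through $v(c,a)-v(c,b)$, it vanishes almost everywhere. ∎

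### Theorem 4 (welfare)

*Proof.* The expected maximum of $k$ independent standard normal variables is at most $\sqrt{2\ln k}$, and it is asymptotic to this bound.

For (i), fix $c$ and condition on the other children's signals, which are independent of her own welfares and signals. Evaluations have a density, so Theorem 3 applies almost surely. The terms $R_h$ depend only on her caseworker's signals. They contribute at most
$$\rho\,\mathbb E\max_hu(c,h)\le\rho\,\theta_\alpha\sqrt{2\ln n}.$$

For the remaining terms, condition also on $v$. The errors $\omega(c,h)-v(c,h)$ are independent centered normal variables with a common variance of at most $1$. The better of any two nominated homes therefore has conditional expected welfare at most $\max_hv(c,h)+1/\sqrt\pi$. The same bound holds for a single nominee. These terms have total weight $1-\rho$, so they contribute at most $(1-\rho)(\theta_\beta\sqrt{2\ln n}+1)$. Adding the two bounds proves (i).

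For (ii), the homes left to a child under Serial Dictatorship are independent of her signals. With $k$ homes left, her expected welfare is $(\theta_\alpha-o(1))\sqrt{2\ln k}$. Averaging over $k\le n$ gives the first statement. The same procedure with $v$ in place of $u$ attains $(\theta_\beta-o(1))\sqrt{2\ln n}$, and maximum-weight matching does at least as well.

For (iii), write $\theta=\theta_{\alpha+\beta}$. The upper bound holds because no child can do better in expectation than her largest posterior mean given both signals.

For a given child and home, let $z=v(c,h)/\theta_\beta$. Write the caseworker's signal as $\lambda z+\kappa y$, where $\lambda,\kappa>0$ and $y$ is standard normal and independent of $z$. The posterior mean given both signals is $\theta_\beta z+\eta y$, where $\eta=\sqrt{\theta^2-\theta_\beta^2}>0$.

Let the children choose in a fixed order. When $k$ homes remain, offer the next child those with
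$$z\in[z_k,\,z_k+1],\qquad z_k=(\theta_\beta/\theta)\sqrt{2\ln k},$$
or all remaining homes if none qualifies. Her offer does not depend on her report, so this mechanism is strategy-proof.

Fix $\epsilon\in(0,1)$. A remaining home lies in this band and has $y\ge(1-\epsilon)(\eta/\theta)\sqrt{2\ln k}$ with probability $k^{-\xi+o(1)}$, where
$$\xi=\frac{\theta_\beta^2+(1-\epsilon)^2\eta^2}{\theta^2}<1 .$$
Such a home therefore exists with probability tending to one. The home that she chooses has at least as high a caseworker signal, so its value of $y$ is lower by at most $\lambda/\kappa$. Its posterior mean is then at least $(1-\epsilon)\theta\sqrt{2\ln k}-O(1)$.

The largest absolute posterior mean among $k$ homes has second moment $O(\ln k)$. By the Cauchy–Schwarz inequality, the complementary event contributes $o(\sqrt{\ln k})$. Averaging over $k\le n$ and letting $\epsilon\to0$ proves (iii). ∎
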